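\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts,a4wide,theorem}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{opt}[definition]{Optimization Problem:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\mathfrak{S}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\mathrm{res}}

\begin{document}

\title{A convergent semidefinite program for the data-rate limit of state estimation}
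\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state of a system $\dot x=f(x)$ can be tracked over a digital channel, with an error proportional to the initial error, when the capacity exceeds the restoration entropy. For a $C^1$ vector field on $\R^n$ and a compact forward-invariant set that is the closure of its interior, we show that this entropy is the exact value of a convex problem in one $(n\times n)$ matrix function and one scalar function. Piecewise affine discretization yields a single semidefinite program with blocks of order at most $2n$. Every feasible point gives an upper bound, and the optimal values converge to the entropy under shape-regular refinement. For $C^3$ vector fields we prove an a priori error bound. The error is at most a power of the mesh size if the chain recurrent set is hyperbolic and lies in the interior. If the sum of the positive Lyapunov exponents is maximal only at one hyperbolic equilibrium, as in the standard Lorenz system, then $O(\ln(1/\ep))$ simplices suffice for accuracy $\ep$. In general, the convergence can be arbitrarily slow.
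\end{abstract}

\section{Introduction}

When a sensor and a controller are connected by a digital network, the controller knows the state of the plant only through a limited number of bits per unit time. If the plant is unstable, there is a threshold for this number below which no coding scheme keeps the estimate accurate. The designer of such a link needs a bound on the threshold that is both guaranteed and close to the truth.

For estimation with a prescribed small error, the threshold is the topological entropy \cite{Sav,MP2}. If the error must stay proportional to the initial error, it is the restoration entropy $h_{\res}$ of Matveev and Pogromsky \cite{MP3}. We consider the latter for an ODE $\dot x=f(x)$ on a compact forward-invariant set $K\subset\R^n$. Let $Q_*/2$ be the largest exponential growth rate of infinitesimal volumes of any dimension over $K$. Then $h_{\res}\le Q_*/(2\ln2)$, with equality if $K$ is the closure of its interior.

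Hafstein and Kawan \cite{HK} bound $Q_*$ for $f\in C^3$ by two consecutive optimization problems on triangulations. Their main theorem states that a feasible solution yields a piecewise affine metric $P$ and piecewise affine functions $\mu,V$ with
\begin{equation}\label{eq_hk}
 P\,\D f+\D f^\top P+\dot P\preceq\mu P,\qquad \widetilde m\mu+\dot V\le Q,
\end{equation}
where $\widetilde m$ bounds the number of positive generalized eigenvalues. This implies $Q_*\le Q$. However, all positive eigenvalues are replaced by the largest one, and refining the triangulation need not repair the loss. In Section \ref{sec_ex} we give a system with $Q_*=5$ for which \eqref{eq_hk} forces $Q\ge6$.

Later, Kawan, Matveev and Pogromsky \cite{KMP}, using ideas of Bochi \cite{Boc}, proved that the full eigenvalue sum gives $Q_*$ as an infimum over all Riemannian metrics. Anikushin \cite{Ani} has related results for metrics on exterior powers. The minimization over metrics is convex in a geodesic sense, and the subgradient algorithm of \cite{KHG} carries it out over conformal multiples of constant metrics. Anikushin and Romanov \cite{AR} admit general families of metrics at the price of a nonconvex problem. The strongest convergence results known to us are those of Parker and Goluskin \cite{PG}, which extend \cite{OG}. They give convergent sum-of-squares bounds for polynomial systems. There the sum of $k$ exponents is treated, for each $k$, on a space of dimension $n+\binom nk$. To our knowledge, none of these methods comes with an a priori bound on the distance between its output and $Q_*$.

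In this paper, we replace \eqref{eq_hk} with
\begin{equation}\label{eq_cert}
 \D f\,W+W\,\D f^\top-\dot W\preceq I,\qquad \tr W^{-1}+\dot V\le Q,
\end{equation}
where $W(x)$ is a positive definite $(n\times n)$ matrix. These conditions are jointly convex in $(W,V,Q)$ in the ordinary sense. They involve neither exterior powers nor the number of positive exponents. We prove for every $C^1$ vector field that the infimum of the admissible $Q$ is exactly $Q_*$ (Theorem \ref{thm_convex}). On a triangulation, \eqref{eq_cert} becomes one semidefinite program. Its value is an upper bound for $Q_*$ and converges to $Q_*$ under shape-regular refinement (Theorems \ref{thm_feas} and \ref{thm_conv}). For $f\in C^3$ we obtain a general error bound. We also obtain an algebraic rate if the chain recurrent set is hyperbolic and interior to $K$ (Theorem \ref{thm_hyp}), and an exponential rate in the number of simplices if a hyperbolic equilibrium is the only maximizer (Theorem \ref{thm_graded}).

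The link between unstable exponents and the trace of a Riccati solution is known from linear filtering, see, e.g., \cite{FICJ}. For time-invariant linear systems, Tanaka, Skoglund and Ugrinovskii \cite{TSU} express the information rate of a Kalman--Bucy filter by a semidefinite program, and this suggested \eqref{eq_cert}. The preprint \cite{Ric} computes the sums of the positive and of the negative exponents of a single trajectory by integrating a Riccati equation along it. Our task is to obtain an exact certificate for all trajectories at once and to control its discretization. The use of vertex constraints with interpolation margins follows \cite{GH,HK}.

Section \ref{sec_prelim} fixes the notation. In Section \ref{sec_state}, we recall the estimation problem and prove the convex formula. The algorithm and its analysis occupy Section \ref{sec_alg}. Section \ref{sec_ex} treats the Lorenz system and two further examples, and Section \ref{sec_concl} lists some open questions.

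\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} The symmetric and the positive definite $(n\times n)$ matrices form the sets $\SC_n$ and $\SC_n^+$, and $\preceq$ is the semidefinite order. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Lambda^kM$ for the $k$-th exterior power of a matrix $M$.

Throughout, $f\in C^1(\R^n;\R^n)$ has the flow $\phi_t$, and $K\neq\emptyset$ is compact and forward-invariant. A dot denotes the orbital derivative, and $\Phi_t(x):=\D\phi_t(x)$. The values of $f$ far from $K$ are irrelevant, so after a smooth cutoff we assume that $f$ has compact support. We fix $L\ge\max\{1,\sup\|\D f\|\}$ and put $c:=1/(4L)$.

\paragraph{Growth of volumes.} With the singular values $\alpha_i(t,x)$ of $\Phi_t(x)$, let
\[
 S_t(x):=2\sum_{i=1}^n\max\{0,\ln\alpha_i(t,x)\}=\max_{0\le k\le n}\ln\|\Lambda^k\Phi_t(x)\|^2,\qquad t\ge0.
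\]
Then $0\le S_t\le2nLt$ and $S_{t+s}\le S_t+S_s\circ\phi_t$. Hence, we can define
\[
 Q_*:=\lim_{t\to\infty}\frac1t\max_KS_t,\qquad \Delta(T):=\max_{0\le t\le T}\Bigl(\max_KS_t-Q_*t\Bigr),
\]
and $\Delta(T)/T\to0$ as $T\to\infty$. For an invariant probability measure $\mu$ on $K$ we set
\[
 \chi(\mu):=\inf_{t>0}\frac1t\int S_t\,\rmd\mu\le Q_*.
\]
If $\mu$ is ergodic, this is twice the sum of its positive Lyapunov exponents.

\paragraph{Time averages.} For a continuous function $g$ and $\tau>0$, let $\cA_\tau g:=\int_0^\tau(1-t/\tau)\,g\circ\phi_t\,\rmd t$. This is a standard auxiliary function for time averages, cf.~\cite{Boc,TGD}. It satisfies
\begin{equation}\label{eq_avg}
 g+\dot V=\frac1\tau\int_0^\tau g\circ\phi_t\,\rmd t\qquad\text{for }V=\cA_\tau g.
\end{equation}

\section{The state estimation problem in convex form}\label{sec_state}

A coder that measures $x_t$ sends symbols over a noiseless channel to an observer, which produces an estimate $\hat x_t$. Both know $\hat x_0\in K$ and a bound $\delta\ge|x_0-\hat x_0|$, where $x_0\in K$. The observation is called \emph{regular} if $\sup_t|x_t-\hat x_t|\le G\delta$ for all small $\delta$, with a fixed $G$. If $p(t,x,\delta)$ is the least number of $\delta$-balls that cover $\phi_t(B_\delta(x)\cap K)$, the restoration entropy is
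\[
 h_{\res}(\phi;K):=\lim_{t\to\infty}\frac1t\limsup_{\delta\downarrow0}\sup_{x\in K}\log_2p(t,x,\delta).
\]
We use the following result of \cite{MP3}, see also \cite[Sec.~3]{HK}.

\begin{theorem}\label{thm_mp}
The infimum of the capacities that permit regular observation is $h_{\res}(\phi;K)$. It satisfies $h_{\res}(\phi;K)\le Q_*/(2\ln2)$, with equality if $K$ is the closure of its interior.
\end{theorem}

It therefore suffices to study $Q_*$. We write $\cL W:=\D f\,W+W\,\D f^\top-\dot W$.

\begin{definition}
Continuous functions $W:K\to\SC_n^+$ and $V:K\to\R$ form a certificate for $Q\in\R$ if, along every forward orbit in $K$, they are locally Lipschitz in time and satisfy \eqref{eq_cert} at almost all times.
\end{definition}

For $C^1$ functions, this just means that \eqref{eq_cert} holds on $K$.

\begin{lemma}\label{lem_sound}
If there is a certificate for $Q$, then $Q_*\le Q$.
\end{lemma}

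\begin{proof}
Fix $x\in K$ and put $P(t):=W(\phi_tx)^{-1}$. For almost all $t$,
\[
 \dot P+\D f^\top P+P\,\D f=P(\cL W)P\preceq P^2.
\]
Let $E$ be an $(n\times k)$ matrix with orthonormal columns, $Y:=\Phi_t(x)E$ and $U:=P^{1/2}Y$. Then
\[
 \frac{\rmd}{\rmd t}\ln\det(Y^\top PY)\le\tr\bigl[(U^\top U)^{-1}U^\top PU\bigr]\le\tr P\le Q-\dot V,
\]
because $U(U^\top U)^{-1}U^\top$ is an orthogonal projection. The functions $W$, $W^{-1}$ and $V$ are bounded on $K$. Hence $\ln\det(Y^\top Y)\le Qt+C$, with $C$ independent of $x,t,E$. The maximum of the left-hand side over $E$ is $\ln\|\Lambda^k\Phi_t(x)\|^2$. Integrating $0\le Q-\dot V$ shows that $Q\ge0$, which covers $k=0$.
\end{proof}

For the converse we use finite-horizon Gramians. For $T\ge0$ and $x\in\R^n$, let
\[
 H_t(x):=\Phi_t(x)^{-1}\Phi_t(x)^{-\top},\qquad W_T(x):=cH_T(x)+\int_0^TH_s(x)\,\rmd s,\qquad g_T:=\tr W_T^{-1}.
\]

\begin{lemma}\label{lem_gram}
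\begin{enumerate}
\item[(a)] We have $\cL W_T=I-\partial_TW_T$ and $\frac12H_T\preceq\partial_TW_T\preceq\frac32H_T$. In particular, $W_T\succeq cI$, and $g_T$ decreases in $T$.
\item[(b)] For $x\in K$ and $T>0$,
\[
 \frac1T\int_0^Tg_T(\phi_tx)\,\rmd t\le Q_*+\ep_T,\qquad\text{where }\ep_T:=\frac nT\bigl(\Delta(T)+\ln(1+4nLT)\bigr).
\]
\item[(c)] Every invariant probability measure $\mu$ on $K$ satisfies $\lim_{T\to\infty}\int g_T\,\rmd\mu\le\chi(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $J:=\D f(\phi_Tx)$ we have $\partial_TW_T=\Phi_T^{-1}(I-c(J+J^\top))\Phi_T^{-\top}$ and $\|c(J+J^\top)\|\le\frac12$. The chain rule gives
\begin{equation}\label{eq_cocycle}
 \Phi_t(x)^{-1}W_T(\phi_tx)\Phi_t(x)^{-\top}=W_{T+t}(x)-\int_0^tH_s(x)\,\rmd s.
\end{equation}
Differentiation at $t=0$ completes the proof of (a). We prove (b) and (c) in three steps.

{\bf Step 1: Reduction to a determinant.}
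Put $G(t):=W_T(x)-\int_0^tH_s(x)\,\rmd s$ for $0\le t\le T$. By \eqref{eq_cocycle}, $G(t)=\Phi_t^{-1}W_{T-t}(\phi_tx)\Phi_t^{-\top}$. Therefore
\[
 -\frac{\rmd}{\rmd t}\ln\det G(t)=\tr(G(t)^{-1}H_t)=g_{T-t}(\phi_tx)\ge g_T(\phi_tx).
\]
Since $G(0)=W_T$ and $G(T)=cH_T$, we obtain
\[
 \int_0^Tg_T(\phi_tx)\,\rmd t\le\ln\det(I+N),\qquad N:=\frac1c\int_0^T\Psi_s\Psi_s^\top\rmd s,\quad\Psi_s:=\Phi_{T-s}(\phi_sx).
\]

{\bf Step 2: Estimate of the determinant.}
We have $\det(I+N)=\sum_{k=0}^n\tr\Lambda^kN$. By the Cauchy--Binet formula,
\[
 \tr\Lambda^kN=c^{-k}\int_{0\le s_1\le\dots\le s_k\le T}\ \sum_{i_1,\dots,i_k=1}^n|\Psi_{s_1}e_{i_1}\wedge\dots\wedge\Psi_{s_k}e_{i_k}|^2\,\rmd s_1\cdots\rmd s_k.
\]
The wedge product is obtained by transporting $e_{i_1}$ from time $s_1$ to $s_2$, wedging with $e_{i_2}$, transporting the result to $s_3$, and so on until $s_{k+1}:=T$. Wedging with a unit vector does not increase the norm. So its norm is at most $\prod_{j=1}^k\|\Lambda^j\Phi_{s_{j+1}-s_j}(\phi_{s_j}x)\|$. With
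\[
 m_T(x):=\max_{0\le s_1\le\dots\le s_{n+1}=T}\ \sum_{j=1}^nS_{s_{j+1}-s_j}(\phi_{s_j}x),
\]
it follows that $\tr\Lambda^kN\le(4nLT)^ke^{m_T(x)}/k!$. Consequently,
\begin{equation}\label{eq_key}
 \int_0^Tg_T(\phi_tx)\,\rmd t\le m_T(x)+n\ln(1+4nLT).
\end{equation}

{\bf Step 3: Conclusion.}
On $K$ we have $m_T\le Q_*T+n\Delta(T)$, which proves (b). For (c), fix $\tau>0$. Cut an interval $[0,s]$ at the points of $t_0+\tau\Z$, use subadditivity, and average over $t_0\in[0,\tau)$. This gives $S_s\le\frac1\tau\int_0^sS_\tau\circ\phi_t\,\rmd t+4nL\tau$, and hence
\[
 m_T\le\frac1\tau\int_0^TS_\tau\circ\phi_t\,\rmd t+4n^2L\tau.
\]
Now integrate \eqref{eq_key} with respect to $\mu$, divide by $T$, let $T\to\infty$, and take the infimum over $\tau$.
\end{proof}

\begin{theorem}\label{thm_convex}
Let $f\in C^1$ and let $K$ be compact and forward-invariant. Then
\[
 Q_*=\inf\Bigl\{\max_K\bigl(\tr W^{-1}+\dot V\bigr)\ :\ \D f\,W+W\,\D f^\top-\dot W\preceq I\text{ on }K\Bigr\},
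\]
where $W\in C^\infty(\R^n;\SC_n^+)$ and $V\in C^\infty(\R^n;\R)$. The infimum is unchanged if we require $W\succeq\frac c2I$. If $K$ is the closure of its interior, it equals $2\ln2\cdot h_{\res}(\phi;K)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_sound}, the infimum is at least $Q_*$. By Lemma \ref{lem_gram} and \eqref{eq_avg}, the pair $(W_T,\cA_Tg_T)$ satisfies \eqref{eq_cert} on $K$ with $Q=Q_*+\ep_T$, and $\ep_T\to0$. Both functions are continuous on $\R^n$ and have continuous orbital derivatives. We smooth them by Friedrichs' commutator argument.

Let $u$ be such a function and $u_\delta:=u*\varphi_\delta$, with a standard mollifier supported in $B_\delta(0)$. For a test function $\psi$, change variables in $\int(u\circ\phi_t)\psi$ and differentiate at $t=0$. This gives $\int\dot u\psi=-\int u\operatorname{div}(\psi f)$. Hence
\begin{gather*}
 \nabla u_\delta(x)\cdot f(x)-(\dot u*\varphi_\delta)(x)=\int u(y)k_\delta(x,y)\,\rmd y,\\
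 k_\delta(x,y):=(f(x)-f(y))\cdot\nabla\varphi_\delta(x-y)+\operatorname{div}f(y)\,\varphi_\delta(x-y).
\end{gather*}
The case $u=1$ shows $\int k_\delta\,\rmd y=0$, and $\int|k_\delta|\,\rmd y$ is bounded uniformly in $x$ and $\delta$. Replacing $u(y)$ by $u(y)-u(x)$, we see that $\nabla u_\delta\cdot f\to\dot u$ uniformly on $K$.

Thus, for any $\ep\in(0,1)$ and small $\delta$, the mollified pair satisfies $W\succeq cI$, and on $K$ it satisfies $\cL W\preceq(1+\ep)I$ and $\tr W^{-1}+\dot V\le Q_*+\ep_T+\ep$. Dividing $W$ by $1+\ep$ restores the constraint and increases $\tr W^{-1}$ by at most $n\ep/c$. The last assertion follows from Theorem \ref{thm_mp}.
\end{proof}

\begin{remark}
Let $f$ be polynomial and $K=\{p_1\ge0,\dots,p_l\ge0\}$ with polynomials $p_i$, one of which defines a ball. The condition $Z\succeq W^{-1}$ is a linear matrix inequality of order $2n$, see Constraints 1 below. After making all inequalities strict, we can approximate $W,V,Z$ in $C^1$ by polynomials. By \cite{SH}, a polynomial matrix that is positive definite on $K$ has the form $\Sigma_0+\sum_ip_i\Sigma_i$ with sum-of-squares matrices $\Sigma_i$. So Theorem \ref{thm_convex} also yields a sum-of-squares hierarchy converging to $Q_*$, in only $n$ variables. At fixed degree, its size is polynomial in $n$ and $l$.
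\end{remark}

\section{The algorithm and its convergence}\label{sec_alg}

We now look for certificates that are affine on the simplices of a triangulation. A third function $Z$ serves as an upper bound for $W^{-1}$, and all unknowns are determined together. Theorem \ref{thm_feas} shows that finitely many constraints at the vertices suffice. Theorems \ref{thm_conv}, \ref{thm_hyp} and \ref{thm_graded} estimate what is lost by the discretization.

\subsection{The semidefinite program}

By a \emph{triangulation} we mean a finite set $\cT$ of $n$-simplices $\T_\nu$ whose union contains $K$, and any two of which are disjoint or meet in a common face. We write $x_0,\dots,x_n$ for the vertices of $\T_\nu$ and $\lambda_0,\dots,\lambda_n$ for its barycentric coordinates. Vertex values $u(x_k)$ are extended by $u_\nu(x):=\sum_k\lambda_k(x)u(x_k)$. The derivatives $\partial_lu_\nu$ are constant on $\T_\nu$ and linear in the vertex values.

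\begin{opt}\label{SDP}
The data are $f\in C^1$ and a triangulation $\cT$.

{\bf Constants:} For each simplex, its diameter $h_\nu$ and a number
\[
 \omega_\nu\ge\max_{x,y\in\T_\nu}\|\D f(x)-\D f(y)\|.
\]

{\bf Variables:} $W(x_k),Z(x_k)\in\SC_n$ and $V(x_k)\in\R$ for each vertex, $C_\nu,D_\nu,E_\nu\ge0$ for each simplex, and $Q\in\R$.

{\bf Objective:} Minimize $Q$. The infimum is denoted by $Q(\cT)$.

{\bf Constraints:} For each simplex $\T_\nu$, each of its vertices $x_k$, and $l=1,\dots,n$:
\begin{enumerate}
\item {\bf Bound on the inverse}
\[
 \begin{pmatrix}W(x_k)&I\\I&Z(x_k)\end{pmatrix}\succeq0.
\]
\item {\bf Bounds on size and slopes}
\[
 W(x_k)\preceq C_\nu I,\qquad-D_\nu I\preceq\partial_lW_\nu\preceq D_\nu I,\qquad|\partial_lV_\nu|\le E_\nu.
\]
\item {\bf Matrix inequality}
\[
 A_\nu(x_k)+\omega_\nu(2C_\nu+nh_\nu D_\nu)I\preceq I,
\]
where $A_\nu(x):=\D f(x)W_\nu(x)+W_\nu(x)\D f(x)^\top-\sum_{i=1}^nf_i(x)\,\partial_iW_\nu$.
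\item {\bf Scalar inequality}
\[
 \tr Z(x_k)+\nabla V_\nu\cdot f(x_k)+nh_\nu\omega_\nu E_\nu\le Q.
\]
\end{enumerate}
\end{opt}

\begin{remark}
All constraints are linear matrix inequalities of order at most $2n$. The problem is always feasible: take $W=\ep I$, $Z=\ep^{-1}I$ and $V=0$ with a small $\ep>0$.
\end{remark}

\subsection{Feasible solutions}

\begin{theorem}\label{thm_feas}
For every feasible solution of Optimization Problem \ref{SDP}, the interpolated functions $W$ and $V$ form a certificate for $Q$. Hence,
\[
 2\ln2\cdot h_{\res}(\phi;K)\le Q_*\le Q(\cT).
\]
\end{theorem}

\begin{proof}
Let $x=\sum_k\lambda_kx_k\in\T_\nu$. Constraints 1 are preserved under convex combinations, so $W(x)\succ0$ and $Z(x)\succeq W(x)^{-1}$. Expanding $f(x_k)$ to first order at $x$ shows that $u:=f(x)-\sum_k\lambda_kf(x_k)$ satisfies $|u|\le h_\nu\omega_\nu$. With $R_k:=(\D f(x)-\D f(x_k))W(x_k)$,
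\[
 A_\nu(x)-\sum_k\lambda_kA_\nu(x_k)=\sum_k\lambda_k(R_k+R_k^\top)-\sum_lu_l\,\partial_lW_\nu.
\]
By Constraints 2, this matrix has norm at most $\omega_\nu(2C_\nu+nh_\nu D_\nu)$, and $|\nabla V_\nu\cdot u|\le nh_\nu\omega_\nu E_\nu$. Constraints 3 and 4 now give
\begin{equation}\label{eq_onsimplex}
 A_\nu(x)\preceq I,\qquad\tr W(x)^{-1}+\nabla V_\nu\cdot f(x)\le Q\qquad\text{for all }x\in\T_\nu.
\end{equation}

Let $x(t)$ be a forward orbit in $K$. For $s$ near $t$, every simplex containing $x(s)$ also contains $x(t)$. So $W(x(\cdot))$ and $V(x(\cdot))$ satisfy a pointwise Lipschitz condition with a uniform constant, and are therefore Lipschitz. At a time $t$ where both are differentiable, choose $s_j\downarrow t$ with all $x(s_j)$ in one simplex $\T_\nu$. The derivatives are then $\sum_lf_l\,\partial_lW_\nu$ and $\nabla V_\nu\cdot f$, so that \eqref{eq_onsimplex} is \eqref{eq_cert}. Lemma \ref{lem_sound} and Theorem \ref{thm_mp} complete the proof.
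\end{proof}

\subsection{Convergence}

Put $h:=\max_\nu h_\nu$ and $\omega:=\max_\nu\omega_\nu$, and fix $\kappa>0$. We call $\cT$ \emph{regular} if $h\le1$, every simplex meets $K$, and $h_\nu|\nabla\lambda_k|\le\kappa$ on every simplex. For a suitable $\kappa$, the standard triangulations of cubical grids provide examples with arbitrarily small $h$. Since $\D f$ is uniformly continuous, one can choose the $\omega_\nu$ so that $\omega\to0$ as $h\to0$. For the error estimates we assume:
\begin{enumerate}
\item[(S)] $f\in C^3$, and $\omega_\nu\le Bh_\nu$ with a fixed constant $B$.
\end{enumerate}
From now on, $C$ denotes constants that depend only on $f,K,\kappa$ and, under (S), on $B$.

\begin{lemma}\label{lem_interp}
Let $W,V\in C^2$ form a certificate for $Q$, with $W\succeq\frac c2I$. Let $\Gamma$ bound their $C^2$-norms on the closed $1$-neighborhood of $K$. Then $Q(\cT)\le Q+C\Gamma(h+\omega)$ for every regular $\cT$.
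\end{lemma}

\begin{proof}
Take the vertex values of $W$, $W^{-1}$ and $V$. By Taylor's formula and regularity, the first derivatives of $W_\nu,V_\nu$ differ from those of $W,V$ on $\T_\nu$ by at most $C\Gamma h_\nu$. So Constraints 2 hold with $C_\nu=D_\nu=E_\nu=C\Gamma$. Comparing $x_k$ with a point of $\T_\nu\cap K$, we find that the left-hand sides of Constraints 3 and 4 are at most $(1+\ep)I$ and $Q+\ep$, where $\ep=C\Gamma(h+\omega)$. Divide $W,C_\nu,D_\nu$ by $1+\ep$ and multiply $Z$ by $1+\ep$. Then Constraints 1--3 hold, and $\tr Z$ has grown by at most $2n\ep/c$.
\end{proof}

The identity $\cL(ff^\top)=0$ allows us to enlarge $W$ in the direction of the flow without affecting the matrix inequality. We will use this for
\[
 \widetilde W_T:=W_T+e^Tff^\top,\qquad\widetilde g_T:=\tr\widetilde W_T^{-1}.
\]
Under (S), Gronwall's lemma for the variational equations and the bound $W_T\succeq cI$ provide $\beta>0$ with
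\begin{equation}\label{eq_beta}
 \|u\|_{C^2(\R^n)}\le Ce^{\beta T}\quad\text{for }u\in\{W_T,\ \partial_TW_T,\ g_T,\ \cA_Tg_T,\ \widetilde W_T,\ \widetilde g_T\}.
\end{equation}

\begin{theorem}\label{thm_conv}
For $f\in C^1$, we have $Q(\cT)\to Q_*$ along every sequence of regular triangulations with $h,\omega\to0$. Under (S), every regular $\cT$ and every $T>0$ satisfy
\[
 0\le Q(\cT)-Q_*\le\frac nT\bigl(\Delta(T)+\ln(1+4nLT)\bigr)+Che^{\beta T}.
\]
If in addition $\Delta(T)=O(\ln T)$, the error is $O(\ln\ln(1/h)/\ln(1/h))$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm_feas}. For the convergence, apply Lemma \ref{lem_interp} to the smooth certificates of Theorem \ref{thm_convex}. For the estimate, apply it to $(W_T,\cA_Tg_T)$ and use \eqref{eq_beta}. The last assertion follows with $T=\ln(1/h)/(2\beta)$.
\end{proof}

\subsection{Hyperbolic systems}

A \emph{hyperbolic set} is the union of finitely many hyperbolic equilibria and a compact invariant set without equilibria that has a continuous invariant splitting $E^u\oplus\R f\oplus E^s$. Here $E^s$ and $E^u$ are uniformly exponentially contracted in forward and backward time, respectively. On such a set, the Gramians converge exponentially fast.

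\begin{lemma}\label{lem_hyp}
For a hyperbolic set $R$ there are $C,\alpha>0$ such that for all $x\in R$ and $T\ge0$,
\[
 \limsup_{t\to\infty}\frac1t\int_0^t\widetilde g_T(\phi_sx)\,\rmd s\le\limsup_{t\to\infty}\frac1tS_t(x)+Ce^{-\alpha T}.
\]
\end{lemma}

\begin{proof}
Let $3\alpha\in(0,1]$ be a rate of contraction and $\ep:=e^{-\alpha T}$. Since $\widetilde g_T\le n/c$, we may assume that $T$ is large. Write $\xi\in\R^n$ as $\xi^u+\xi^c+\xi^s$ in the splitting dual to $E^u_x\oplus\R f(x)\oplus E^s_x$, with $\xi^c=0$ at an equilibrium. The evolution $\xi(t):=\Phi_t(x)^{-\top}\xi$ preserves the dual splitting, and $\xi(t)\cdot f(\phi_tx)$ is constant. Thus, for $t\ge0$,
\[
 |\xi^u(t)|\le Ce^{-3\alpha t}|\xi^u|,\qquad|\xi^c(t)|\le C|\xi\cdot f(x)|,
\]
and $|\xi^s(t)|\le Ce^{-3\alpha(T-t)}|\xi(T)|$ for $t\le T$. Put $\xi':=\xi^c+\xi^s$ and $m:=c|\xi(T)|^2+e^T(\xi\cdot f(x))^2$. Then
\[
 |\xi'|^2+\int_0^{T/2}|\xi'(t)|^2\rmd t\le C\ep^2m,\qquad X(\xi^u):=\int_0^\infty|\xi^u(t)|^2\rmd t\ge\frac{|\xi^u|^2}{2L}.
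\]
Using $|\xi(t)|^2\ge(1-\ep)|\xi^u(t)|^2-\ep^{-1}|\xi'(t)|^2$, we get
\begin{equation}\label{eq_form}
\begin{split}
 \xi^\top\widetilde W_T(x)\xi&\ge\int_0^{T/2}|\xi(t)|^2\rmd t+m\ge(1-C\ep)\bigl(X(\xi^u)+m\bigr)\\
 &\ge(1-C\ep)X(\xi^u)+\frac{|\xi'|^2}{C\ep^2}.
\end{split}
\end{equation}

Choose a basis $\xi_1,\dots,\xi_k$ of the space of all $\xi^u$. Let $N_t$ be the Gram matrix of the $\xi_i(t)$ and $X_t:=\int_t^\infty N_s\,\rmd s$. The number $g_\infty(x):=\tr(X_0^{-1}N_0)$, which is $0$ if $k=0$, does not depend on the basis. Since $X_t\succeq N_t/(2L)$, it is at most $2nL$. Insert \eqref{eq_form} into
\[
 v^\top\widetilde W_T^{-1}v=\max_\xi\bigl(2\xi\cdot v-\xi^\top\widetilde W_T\xi\bigr)
\]
and sum over $v=e_1,\dots,e_n$. This yields $\widetilde g_T\le g_\infty+C\ep$ on $R$. Finally,
\[
 g_\infty(\phi_tx)=\tr(X_t^{-1}N_t)=-\frac{\rmd}{\rmd t}\ln\det X_t,\qquad\det X_t\ge\frac{\det N_t}{(2L)^k}\ge\frac{e^{-S_t(x)}\det N_0}{(2L)^k}.
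\]
Hence $\int_0^tg_\infty(\phi_sx)\,\rmd s\le S_t(x)+O(1)$.
\end{proof}

A \emph{$\delta$-chain} is a sequence $(y_j)_{j\in\Z}$ in $K$ with $|\phi_1(y_j)-y_{j+1}|\le\delta$. A point is \emph{chain recurrent} if it lies on a periodic $\delta$-chain for every $\delta>0$. We need two standard facts about a hyperbolic set $R$.
\begin{itemize}
\item The complete orbits that stay in a sufficiently small closed neighborhood of $R$ again form a hyperbolic set \cite[Ch.~5]{FH}.
\item For small $\delta$, every $\delta$-chain in a sufficiently small neighborhood of $R$ is Lipschitz shadowed \cite[Ch.~1]{Pil}. That is, there are a point $z$ and times $t_j$ with
\begin{equation}\label{eq_shadow}
 |\phi_{t_j}(z)-y_j|\le C\delta,\qquad|t_{j+1}-t_j-1|\le C\delta\qquad\text{for all }j\in\Z.
\end{equation}
\end{itemize}
The next proof uses cycle weights in a transition graph, a device that also underlies \cite{AR}.

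\begin{theorem}\label{thm_hyp}
Assume (S), and assume that all chain recurrent points lie in a hyperbolic set $R\subset\operatorname{int}K$. Then there is $a>0$ such that $Q(\cT)\le Q_*+Ch^a$ for all regular $\cT$ with sufficiently small $h$.
\end{theorem}

\begin{proof}
Let $g:=\widetilde g_T$ and $G:=\int_0^1g\circ\phi_t\,\rmd t$. Both functions take values in $[0,n/c]$ and have Lipschitz constant at most $Ce^{\beta T}$.

{\bf Step 1: Averages over periodic chains.}
As $\delta\to0$, all accumulation points of periodic $\delta$-chains are chain recurrent. So for small $\delta$, these chains lie close to $R$. Their shadowing orbits then lie in a fixed hyperbolic set contained in $K$. By \eqref{eq_shadow},
\[
 G(y_j)\le\int_{t_j}^{t_{j+1}}g(\phi_tz)\,\rmd t+C\delta e^{\beta T}.
\]
By Lemma \ref{lem_hyp}, the mean of $G$ over any periodic $\delta$-chain is thus at most
\[
 q:=Q_*+C(e^{-\alpha T}+\delta e^{\beta T}).
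\]

{\bf Step 2: Construction of $V$.}
Take a smooth partition of unity consisting of lattice translates of one function, with supports of diameter at most $\delta/(e^L+1)$, bounded overlap, and $C^2$-norms at most $C\delta^{-2}$. At most $C\delta^{-n}$ of its members $\psi_i$ have a support meeting $K$. For these, choose $z_i\in K\cap\operatorname{supp}\psi_i$. Draw an edge $i\to j$ of weight $G(z_i)-q$ whenever $|\phi_1(z_i)-z_j|\le\delta$.

By Step 1, no cycle has positive weight. Hence, the largest weight $u_i$ of a possibly empty path starting at $i$ is attained on a path without repeated vertices. So $0\le u_i\le C\delta^{-n}$, and $G(z_i)+u_j-u_i\le q$ for every edge $i\to j$.

Let $U:=\sum_iu_i\psi_i$. If $x\in K$ and $\psi_i(x)\psi_j(\phi_1x)>0$, then $i\to j$ is an edge. Averaging the edge inequalities with these weights gives $G+U\circ\phi_1-U\le q+C\delta e^{\beta T}$ on $K$. By \eqref{eq_avg}, the left-hand side equals $g+\dot V$ for
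\[
 V:=\cA_1g+\int_0^1U\circ\phi_t\,\rmd t,\qquad\|V\|_{C^2}\le C(e^{\beta T}+\delta^{-n-2}).
\]

{\bf Step 3: Choice of the parameters.}
Lemma \ref{lem_interp}, applied to $(\widetilde W_T,V)$, yields
\[
 Q(\cT)-Q_*\le C\bigl(e^{-\alpha T}+(\delta+h)e^{\beta T}+h\delta^{-n-2}\bigr).
\]
Now take $\delta:=h^{1/(n+3)}$ and $e^{\beta T}:=\delta^{-1/2}$.
\end{proof}

\subsection{Graded triangulations}

The next theorem requires no hyperbolicity away from one point. In its proof we blow up the equilibrium in order to retain the direction of the flow there, in the spirit of the extended linear Poincar\'e flow of \cite{LGW}.

\begin{theorem}\label{thm_graded}
Assume (S). Let $p\in K$ be a hyperbolic equilibrium such that $\chi(\mu)<\chi(\delta_p)$ for every ergodic measure $\mu\ne\delta_p$ on $K$. Then $Q_*=\chi(\delta_p)$, and there are $a,\theta,\rho_0>0$ with the following property. If $0<\rho\le\rho_0$ and the regular triangulation $\cT$ satisfies
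\begin{equation}\label{eq_graded}
 h_\nu\le\theta\max\{\rho,\dist(p,\T_\nu)\}\quad\text{for all }\nu,
\end{equation}
then $Q(\cT)\le Q_*+C\rho^a$. In particular, $Q(\cT)-Q_*=O(h^a)$ for regular triangulations. Moreover, as $\ep\to0$ there are triangulations with $O(\ln(1/\ep))$ simplices and $Q(\cT)\le Q_*+\ep$.
\end{theorem}

\begin{proof}
Let $p=0$, $A:=\D f(0)$ and $q:=\chi(\delta_0)\le Q_*$. Lemma \ref{lem_hyp} with $R=\{0\}$ gives
\begin{equation}\label{eq_g0}
 g_T(0)\le q+Ce^{-\alpha T}.
\end{equation}

{\bf Step 1: A strict inequality in polar coordinates.}
Write $x=rv$ with $|v|=1$. Put $w(r,v):=\int_0^1\D f(trv)v\,\rmd t$ and $\ell:=v\cdot w$. Then $f(x)=rw$ and $|\ell|\le L$, and the system becomes
\[
 \dot r=r\ell,\qquad\dot v=w-\ell v.
\]
This defines a $C^2$ flow on $\R\times S^{n-1}$. For $Y\subset\R^n$ let $\widehat Y:=\{(r,v):r\ge0,\ rv\in Y\}$. The set $\widehat K$ is compact and forward-invariant. The $C^2$ functions
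\[
 F_T:=\tr\bigl(W_T(rv)+Tww^\top\bigr)^{-1}+\ell
\]
decrease to a bounded function $F_\infty$ as $T\to\infty$. We claim that $\int F_\infty\,\rmd\mu<q$ for every ergodic $\mu$ on $\widehat K$.

If $\mu$ is carried by $\{r>0\}$, then $\ell$ is the orbital derivative of $\ln r$. So $\int\ell\,\rmd\mu=0$ by the ergodic theorem and recurrence. The claim then follows from Lemma \ref{lem_gram}(c) and the hypothesis.

If $\mu$ is carried by $\{r=0\}$, then $w=Av\ne0$. The number $\bar\ell:=\int\ell\,\rmd\mu$ is the growth rate of $|e^{At}v|$ for almost all $v$, so $\bar\ell\ne0$ by hyperbolicity. Fix $T$ and let $P:=W_T(0)^{-1}$. By the Sherman--Morrison formula,
\[
 F_\infty\le g_T(0)-\frac{|Pw|^2}{w^\top Pw}+\ell\qquad\text{on }\{r=0\}.
\]
Along an orbit, $w$ is parallel to $y(t):=e^{At}Av$. Since $A^\top P+PA\preceq P^2$, the quotient is at least $\frac{\rmd}{\rmd t}\ln(y^\top Py)$. It is also nonnegative, so its mean is at least $2\max\{0,\bar\ell\}$. Thus $\int F_\infty\,\rmd\mu\le g_T(0)-|\bar\ell|$ for all $T$, and the claim follows from \eqref{eq_g0}.

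By ergodic decomposition, the claim holds for all invariant probability measures on $\widehat K$. The compact sets $\{\mu:\int F_T\,\rmd\mu\ge q\}$ therefore decrease to the empty set, and one of them, say for $T=T_0>0$, is empty. By the Krylov--Bogolyubov argument, the time averages of $F_{T_0}$ over some fixed length are less than $q$ everywhere on $\widehat K$. Now \eqref{eq_avg} provides a $C^2$ function $\widehat V$, a number $\eta>0$ and a compact neighborhood $N$ of $K$ with
\begin{equation}\label{eq_strict}
 F_{T_0}+\dot{\widehat V}\le q-3\eta\qquad\text{on }\widehat N.
\end{equation}

{\bf Step 2: The matrix function.}
Let $\rho,\theta\le1$, $d(x):=\max\{\rho,|x|\}$ and $d_0:=1+\max_N|x|$. Condition \eqref{eq_graded} reads $h_\nu\le\theta\min_{\T_\nu}d$. So $d$ varies by a factor of at most $2$ on each simplex, and all simplices lie in $N$ if $\theta$ is small. Choose $\gamma>0$ with
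\[
 3n\kappa Le^{2L}\gamma\le\tfrac14,\qquad(\beta+2L)\gamma\le\tfrac12.
\]
With a constant $M>0$, to be fixed in Step 3 independently of $\rho$, define on $N$
\[
 T(x):=T_0+\gamma\ln\frac{d_0}{d(x)},\qquad W(x):=W_{T(x)}(x)+Mf(x)f(x)^\top.
\]
We use the vertex values of $W$ and of $Z:=W^{-1}$, and the smallest admissible $C_\nu,D_\nu$.

To check Constraints 3, fix a vertex $x_k$ of $\T_\nu$. Abbreviate $T:=T(x_k)$ and $H:=H_T(x_k)\succeq e^{-2LT}I$. At the vertices $x_j$ of $\T_\nu$,
\[
 W(x_j)=(W_T+Mff^\top)(x_j)+\int_T^{T(x_j)}\partial_tW_t(x_j)\,\rmd t.
\]
By Lemma \ref{lem_gram}(a), \eqref{eq_beta} and Taylor's formula, the first summand contributes at most $I-\frac12H+Ch_\nu(e^{\beta T}+M)I$ to $A_\nu(x_k)$. The second contributes
\begin{equation}\label{eq_second}
 -\sum_{j\ne k}\bigl(\nabla\lambda_j\cdot f(x_k)\bigr)\int_T^{T(x_j)}\partial_tW_t(x_j)\,\rmd t.
\end{equation}
Here $|\nabla\lambda_j\cdot f(x_k)|\le\kappa Ld(x_k)/h_\nu$ and $|T(x_j)-T|\le2\gamma h_\nu/d(x_k)\le1$. For $|t-T|\le1$ we have $H_t(x_k)\preceq e^{2L}H$, and hence
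\[
 0\preceq\partial_tW_t(x_j)\preceq\tfrac32e^{2L}H+Ch_\nu e^{\beta T}I.
\]
By the choice of $\gamma$, the matrix \eqref{eq_second} is at most $\frac14H+Ch_\nu e^{\beta T}I$. Moreover, $C_\nu+h_\nu D_\nu\le C(e^{\beta T}+M)$. Altogether, the left-hand side of Constraints 3 is at most
\[
 \Bigl(1-\tfrac14e^{-2LT}+Ch_\nu(e^{\beta T}+M)\Bigr)I.
\]
Since $h_\nu e^{(\beta+2L)T}\le C\theta d(x_k)^{1/2}$, Constraints 3 hold once $\theta$ is small in terms of $M$.

We record two bounds for $g:=\tr W^{-1}$ on $N$. Put $C_0:=1+L\max_{\widehat N}|\widehat V|$ and $a':=\eta/C_0$, and fix $0<a<\min\{a',\alpha\gamma,\frac12\}$. By \eqref{eq_beta} and \eqref{eq_g0},
\begin{equation}\label{eq_g1}
 g(x)\le g_{T(x)}(0)+C|x|e^{\beta T(x)}\le q+C_1d(x)^a,
\end{equation}
where $C_1>0$ is independent of $M$ and $\rho$. By monotonicity,
\begin{equation}\label{eq_g2}
 g+\ell\le F_{T_0}\qquad\text{wherever }Mr^2\ge T_0.
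\end{equation}

{\bf Step 3: The scalar function.}
We set $V:=V_1+V_2$, where $V_1$ compensates \eqref{eq_g1} near $0$ and $V_2$ exploits \eqref{eq_strict}. The function
\[
 U(x):=\int_0^\tau\bigl(|e^{-At}x|^a-|e^{At}x|^a\bigr)\rmd t
\]
is homogeneous of degree $a$ and smooth for $x\ne0$. It satisfies
\[
 \nabla U(x)\cdot Ax=2|x|^a-|e^{-A\tau}x|^a-|e^{A\tau}x|^a.
\]
As $A$ is hyperbolic, we can fix $\tau$ so that the right-hand side is at most $-(C_1+3)|x|^a$. Then $\dot U\le-(C_1+2)r^a$ for small $r>0$.

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $[0,\frac12]$ and $\zeta=1$ on $[1,\infty)$. Put
\[
 V_1:=\zeta(r/\rho)\bigl(1-\zeta(r/(2\rho_0))\bigr)U,\qquad\rho\le\rho_0\le1.
\]
For $r\ge\rho_0$ we have $|\dot V_1|\le C\rho_0^a$. So we can fix $\rho_0$ such that
\begin{equation}\label{eq_V1}
 \dot V_1\le\begin{cases}C\rho^a&\text{if }r\le\rho,\\-(C_1+2)r^a&\text{if }\rho\le r\le\rho_0,\\ \eta&\text{if }r\ge\rho_0.\end{cases}
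\end{equation}
Next, with $0<r_1\le\rho_0$, define
\[
 \vartheta(r):=\zeta(r/r_1)\exp\Bigl(-a'\int_r^\infty\bigl(1-\zeta(t/\rho_0)\bigr)\frac{\rmd t}t\Bigr)\in[0,1].
\]
This function vanishes for $r\le r_1/2$ and equals $1$ for $r\ge\rho_0$. The exponential factor is at most $Cr^{a'}$, so $0\le r\vartheta'\le a'\vartheta+Cr^{a'}\mathbf 1_{\{r\le r_1\}}$. Since $a<a'$, we can fix $r_1$ such that
\begin{equation}\label{eq_theta}
 C_0|r\vartheta'|\le\eta\vartheta+r^a.
\end{equation}
Let $M:=4T_0/r_1^2$, so that \eqref{eq_g2} applies wherever $\vartheta>0$, and let
\[
 V_2:=\int_0^r\vartheta(t)\frac{\rmd t}t+\vartheta(r)\widehat V(r,v).
\]
This is a $C^2$ function of $x$ that vanishes near $0$ and does not depend on $\rho$. We have
\[
 g+\dot V_2=(1-\vartheta)g+\vartheta\bigl(g+\ell+\dot{\widehat V}\bigr)+r\vartheta'\ell\,\widehat V.
\]
By \eqref{eq_strict}, \eqref{eq_g1}, \eqref{eq_g2} and \eqref{eq_theta}, this is at most $q+(C_1+1)d^a$ on $N$, and at most $q-3\eta$ where $r\ge\rho_0$. Adding \eqref{eq_V1}, we find $c_1>0$, independent of $\rho$, with
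\[
 g+\dot V\le q-c_1d^a+C\rho^a\qquad\text{on }N.
\]
The derivatives of $V$ of order $j=1,2$ are bounded on $N$ by $Cd^{a-j}$, and $|f|\le Ld$. With the smallest admissible $E_\nu$, the left-hand side of Constraints 4 therefore exceeds $(g+\dot V)(x_k)$ by at most
\[
 C(h_\nu+h_\nu^2)\,d(x_k)^{a-1}\le C\theta d(x_k)^a.
\]
For small $\theta$, this is absorbed by $c_1d(x_k)^a$. Hence $Q(\cT)\le q+C\rho^a$. The choice $\rho=h/\theta$ gives the rate $O(h^a)$. Refining a cubical grid and using Theorem \ref{thm_feas}, we conclude that $Q_*=q$.

{\bf Step 4: The number of simplices.}
Let $\Pi\supset K$ be a simplex with $0$ in its interior. The shell between $\frac12\Pi$ and $\Pi$ consists of $n+1$ frusta. Triangulate them, without new vertices, by the staircase rule for prisms with a common ordering of the vertices of $\Pi$. Let $m:=\lceil\log_2(1/\rho)\rceil$. The copies of the shell scaled by $2^{-j}$, $0\le j<m$, together with $2^{-m}\Pi$, triangulate $\Pi$. Their simplices have finitely many shapes and satisfy \eqref{eq_graded} with some constant in place of $\theta$.

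The edgewise subdivision of order $l$ \cite{EG}, taken with a global ordering of the vertices, splits each simplex into $l^n$ pieces and again gives a triangulation. It multiplies diameters by $O(1/l)$, and the shapes of the pieces belong to a finite set independent of $l$ and $m$. This fixes $\kappa$, hence $\theta$, and then an $l$ for which \eqref{eq_graded} holds and $h\le1$. Discard the simplices that miss $K$. There remain $O(\ln(1/\rho))$ simplices, and we choose $\rho$ with $C\rho^a=\ep$.
\end{proof}

\section{Examples}\label{sec_ex}

\subsection{The Lorenz system}

We consider
\[
 \dot x=\sigma(y-x),\qquad\dot y=rx-y-xz,\qquad\dot z=xy-bz
\]
on a compact forward-invariant set $K$ containing the origin, for instance a large ball around $(0,0,\sigma+r)$. The following argument is a strict version of the estimates by Leonov's method, cf.~\cite{BLR,PMa}.

\begin{lemma}
If $\sigma>0$, $r>1$ and $1\le b\le4$, then the origin is a hyperbolic equilibrium, and $\chi(\mu)<\chi(\delta_0)$ for every ergodic $\mu\ne\delta_0$ on $K$.
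\end{lemma}

\begin{proof}
The linearization at the origin has two negative eigenvalues and one positive eigenvalue, and
\[
 \chi(\delta_0)=\sqrt{(\sigma-1)^2+4\sigma r}-(\sigma+1)>0.
\]
Multiply the first coordinate by $\sqrt{r/\sigma}$. Since $b\ge1$, the Jacobian $J$ in the new coordinates satisfies
\[
 J+J^\top\preceq\begin{pmatrix}-2\sigma&u_1&u_2\\u_1&-2&0\\u_2&0&-2\end{pmatrix},\qquad u:=\sqrt{\sigma/r}\,(2r-z,\ y).
\]
The right-hand side has the largest eigenvalue $m:=\sqrt{(\sigma-1)^2+|u|^2}-(\sigma+1)$, and its other two eigenvalues are negative. By Liouville's formula, the logarithm of a squared $k$-volume, $k\ge1$, has derivative at most $m$. Hence $\chi(\mu)\le\max\{0,\int m\,\rmd\mu\}$ for ergodic $\mu$.

The orbital derivative of $\frac12(y^2+z^2)-rz$ is $rbz-y^2-bz^2$, which therefore has mean zero. This gives
\[
 \int|u|^2\rmd\mu=4\sigma r-\frac\sigma r\int\Bigl[\Bigl(\frac4b-1\Bigr)y^2+3z^2\Bigr]\rmd\mu.
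\]
By Jensen's inequality, $\chi(\mu)<\chi(\delta_0)$ unless $z=0$ on the support of $\mu$. In that case, the same mean-zero identity gives $y=0$ on the support, and then $0=\dot y=rx$. So $\mu=\delta_0$.
\end{proof}

Thus Theorem \ref{thm_graded} applies. For the standard parameters $\sigma=10$, $r=28$, $b=8/3$, Optimization Problem \ref{SDP} approximates $Q_*=\sqrt{1201}-11\approx23.655$ to within $\ep$ with $O(\ln(1/\ep))$ simplices. The corresponding rate of about $17.064$ bits per unit time is the analytical value of \cite{PMa}.

\begin{remark}
The inequality $Q_*\ge\chi(\delta_0)$ holds whenever $0\in K$. So the values below $17.064$ in Table~1 of the arXiv version of \cite{HK} cannot be upper bounds on the restoration entropy of such a ball.
\end{remark}

\subsection{A gap for the largest-eigenvalue bound}

Let $\dot x_i=a_ix_i(1-x_i^2)$ on $K=[-1,1]^3$, with $(a_1,a_2,a_3)=(1,1,\frac12)$. The Jacobian is diagonal with entries at most $a_i$, and equality holds at the origin. So $Q_*=5$, and $Q(\cT)\to5$ by Theorem \ref{thm_conv}.

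Now suppose that \eqref{eq_hk} holds. At the origin, the orbital derivatives vanish. Let $\mu_1\ge\mu_2\ge\mu_3$ be the generalized eigenvalues of $(P\,\D f+\D f^\top P,P)$ there. Their sum is $2\tr\D f(0)=5$. The Rayleigh quotient equals $2$ on the plane $\{v_3=0\}$, so $\mu_2=2$ by the Courant--Fischer theorem. If $\mu_3>0$, then $\widetilde m\ge3$ and $\mu_1\ge2$. Otherwise, $\widetilde m\ge2$ and $\mu_1\ge3$. In both cases $Q\ge\widetilde m\mu_1\ge6$, for every metric and every triangulation.

\subsection{Arbitrarily slow convergence}

Let $\ep_m\in(0,1]$ be any null sequence and $s_m:=\lceil m\ep_m\rceil/m$. Since $s_m\to0$, there is $u\in C^\infty(\R)$, flat at $0$ and positive on $(0,1]$, with $u(s_m)\le m^{-2}$ for all $m$. Consider
\[
 \dot x=-u(x),\qquad\dot y=xy(1-y^2)\qquad\text{on }K=[0,1]\times[-1,1].
\]
All orbits approach the segment $\{x=0\}$ uniformly, and $\D f$ is strictly triangular there. Rescaling $y$ makes $\|\D f\|$ arbitrarily small near this segment, so $Q_*=0$.

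Let $\cT_m$ arise by halving the squares of the grid $\frac1m\Z^2$ in $K$. On a triangle with vertices $(s_m,0)$ and $(s_m-\frac1m,0)$ we have $h_\nu,\omega_\nu\ge1/m$. Hence $|f(s_m,0)|\le h_\nu\omega_\nu$, and the margins in Constraints 3 and 4 dominate the terms containing $f(s_m,0)$. The matrix $\D f(s_m,0)$ is diagonal with second entry $s_m$. So at this vertex the constraints imply $2s_mW_{22}\le1$ and $Q\ge\tr W^{-1}\ge1/W_{22}$. Therefore $Q(\cT_m)-Q_*\ge2\ep_m$, and no rate in terms of $h$ alone holds for all smooth systems.

\section{Concluding remarks}\label{sec_concl}

For a compact forward-invariant set that is the closure of its interior, the data-rate limit for regular observation is the value of a convex problem in $(n\times n)$ matrices. One semidefinite program per triangulation approximates it from above, with no gap in the limit.

Our results are analytical, and we have not tested the program numerically. The number of unknowns per vertex is quadratic in $n$, but the number of simplices still grows at least exponentially with $n$. The constants in the error estimates depend on the system and may be large.

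We do not know the optimal exponents in Theorems \ref{thm_hyp} and \ref{thm_graded}. We also leave open whether an algebraic rate holds when the only maximizing measure lies on a hyperbolic periodic orbit and nothing is assumed about the remaining dynamics.

\end{document}
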